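# COMBINING DECONFOUNDING SCORES IN OBSERVATIONAL STUDIES

Claude

*Autonomous unpublished manuscript*

Reducing covariates to a deconfounding score can improve overlap while preserving unconfoundedness. D'Amour, Ding, Feller and Sekhon suggested that several such scores, used together, might also improve rates of convergence. We show when this is true and determine the gain. If $K$ scores form a Markov chain between treatment and outcome, the bias of adjustment can be reduced from a product of two errors to a product of $K+1$ errors. Such a chain exists whenever a causal graph has $K$ disjoint back-door adjustment sets. For $d$-dimensional scores joined by links of Hölder smoothness $s$, the minimax exponent for the average treatment effect (ATE) is $\min\{1/2,(K+1)s/d\}$. Root-$n$ estimation is possible if and only if $(K+1)s\ge d/2$, whereas one score requires $2s\ge d/2$. The gain has a price in overlap. Outside finitely many critical values of $s$, the local minimax variance is given by Hahn's formula with the propensity score of one particular member of the chain, and smoothness determines which member. The semiparametric efficiency bound can therefore be unattainable even when the parametric rate is attainable. Finally, without an ordering, no number of valid scores lowers the classical smoothness threshold.

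## 1. Introduction.

The accuracy of covariate adjustment is usually limited by a product of two errors, one for the propensity score and one for the outcome regression [3]. When both functions have smoothness $s$ in $d$ variables, root-$n$ estimation of the ATE requires $2s\ge d/2$ [19], and higher order influence functions reach this threshold [17, 14]. The requirement is severe even for moderate $d$.

D'Amour, Ding, Feller and Sekhon [6] identified a second difficulty: overlap deteriorates as covariates accumulate. They proposed adjusting for a *deconfounding score*, a function of the covariates given which treatment is still unconfounded. Their paper closes with the suggestion that several non-redundant scores could be combined to obtain faster rates, by analogy with double robustness [6, Section 7.2]. Studies with several scores arise naturally.

**Example 1 (Layered Confounding).** A prescription depends on the practices of a clinic. The clinic is associated with a patient's health only through the patient's insurance and neighborhood, and health drives the outcome. An investigator could adjust for the clinic variables, the social variables or the health variables. Efficiency theory recommends keeping the last block and discarding the other two [11, 20].

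We show that the discarded blocks can decide whether root-$n$ inference is possible. Each additional score in such a chain contributes another small factor to the bias, and the resulting rate exponent is minimax. Enough scores compensate for any positive amount of smoothness in any fixed dimension.

We also determine the optimal constant, and with it the overlap that a study needs. Start at the outcome and add scores until their combined smoothness passes the root-$n$ threshold. The best possible variance is governed by overlap in the last score added. Better overlap in scores nearer the outcome cannot be exploited, although each of them identifies the ATE.

Both results come from one observation. Confounding that survives adjustment must pass through every score at a resolution too fine for the sample to see, and each link of the chain attenuates it. If the total attenuation is below $n^{-1/2}$, the hidden confounding is negligible. If it is not, it can imitate a direct effect of an earlier score on the outcome, and an estimator has to adjust for that score.

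Section 2 sets up the model. Section 3 gives the bias bound, the minimax rate and an estimator, and Section 4 gives the exact variance. Section 5 shows that causal graphs supply the ordering and that it cannot simply be dropped. Section 6 relates the results to earlier work, and Section 7 lists what remains open. The longer proofs are in the appendices.

## 2. Framework and Preliminaries.

**2.1. Notation and Setup.** Each unit has a binary treatment $T$, binary potential outcomes $Y(0),Y(1)$, and $K\ge2$ scores $Z=(Z_1,\dots,Z_K)$, which are given functions of its covariates. We observe $n$ iid copies of $(Z,T,Y)$, where $Y=Y(T)$. The target is $\tau=\mathrm E[Y(1)-Y(0)]$. Nothing is assumed about overlap in the unreduced covariates.

**Assumption 1 (Ordered Scores).** For $t=0,1$, the sequence $T,Z_1,\dots,Z_K,Y(t)$ is a Markov chain.

In particular, $Y(t)\perp\!\!\!\perp T\mid Z_k$ for every $k$. Write

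$$e_k(Z_k)=P(T=1\mid Z_k),\qquad m_t(Z_K)=\mathrm E[Y(t)\mid Z_K],\qquad \sigma_t^2=m_t(1-m_t).$$

**2.2. Analytical Framework.** The chain has $K+1$ links, numbered $0,\dots,K$. Fix dimensions $d_1,\dots,d_K$, smoothness indices $s_0,\dots,s_K>0$ and a constant $M\ge4$. The Hölder norm $\|f\|_s$ is the maximum of the sup norms of the derivatives of order at most $r=\lceil s\rceil-1$ and the $(s-r)$-Hölder seminorms of those of order $r$.

**Assumption 2 (Smooth Links).** Each $Z_k$ lies in $[0,1]^{d_k}$, and $Z$ has density

$$p(z)\propto\prod_{k=1}^K g_k(z_k)\prod_{j=1}^{K-1}a_j(z_j,z_{j+1}),$$

where $1/M\le g_k\le M$ and $a_j>1/M$. Moreover, $0<m_t<1$, $1/M<P(T=1)<1-1/M$, and

$$\|e_1\|_{s_0}<M,\qquad \|a_j\|_{s_j}<M,\qquad \|m_t\|_{s_K}<M.$$

All these functions are unknown, and the $g_k$ need only be measurable. The bounds on $a_j$ express non-redundancy: no score determines the next. Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2.

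**Assumption 3 (Strict Overlap in the First Score).** For a fixed $\eta\in(0,1/2)$, $\eta\le e_1\le1-\eta$.

Let $\mathcal P_\eta$ be the subset of $\mathcal P$ on which this holds. For $k\ge2$, strict overlap in $Z_k$ is automatic on $\mathcal P$, because the conditional density of $Z_1$ given $Z_k$ is at least a constant times its marginal density.

Define the link exponents

$$\rho_0=\frac{s_0}{d_1},\qquad \rho_j=\frac{s_j}{\min(d_j,d_{j+1})}\quad(0<j<K),\qquad \rho_K=\frac{s_K}{d_K},$$

and the exponent of the scores $Z_k,\dots,Z_K$,

$$R_k=\frac{s_{k-1}}{d_k}+\sum_{j=k}^K\rho_j,\qquad R_{K+1}=0.$$

Then $R_1=\sum_j\rho_j$ and $R_1>R_2>\dots>R_{K+1}$. With common $d$ and $s$, $R_k=(K-k+2)s/d$ for $k\le K$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

## 3. Ordered Scores Multiply Errors.

We begin with a bias bound that uses no smoothness, and then apply it to the Hölder model.

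**3.1. Bias Bound: A Product of $K+1$ Errors.** Consider $\theta=\mathrm E\,Y(1)$; the control arm is symmetric. Let $Q(\cdot)=P((Z,Y(1))\in\cdot\,,T=1)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$ and its operators. With $w=1/e_1(Z_1)$, we have $\mathrm Ef(Z,Y(1))=\langle w,f\rangle$. The sequence $Z_1,\dots,Z_K,Y$ is Markov under $Q$. Let $E_k$ be conditional expectation given $Z_k$ under $Q$.

Call a bounded operator $B$ a *residual operator for $Z_k$* if $I-B=E_k(I-B)E_k$. An example is the residual from least squares on any features of $Z_k$. If $B$ is a residual operator, so are $B^*$ and $B^*B$, and all three commute with $E_k$.

**Theorem 1 (Product Bound).** *Under Assumptions 1 and 3, let $B_k$ be a residual operator for $Z_k$, and let $G_k=B_k^*B_k$. For every square-integrable $f=f(Z_1)$,*

$$|\langle f,G_1\cdots G_KY\rangle|\le\|B_1f\|\cdot\prod_{j=1}^{K-1}\|B_jE_jE_{j+1}B_{j+1}^*\|\cdot\|B_Km_1\|.\tag{1}$$

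*Proof.* The function $r_k=G_k\cdots G_KY$ depends only on $(Z_k,\dots,Z_K,Y)$. By the Markov property, $E_kr_k=G_kE_kr_{k+1}=G_kE_kE_{k+1}r_{k+1}$. Iterating, and using that $E_k$ is idempotent and commutes with $B_k$ and $B_k^*$, gives

$$\langle f,r_1\rangle=\langle B_1f,(B_1E_1E_2B_2^*)\cdots(B_{K-1}E_{K-1}E_KB_K^*)B_Km_1\rangle.$$

Apply the Cauchy–Schwarz inequality. □

To interpret (1), regress $Y$ on features of $Z_K$ among the treated, regress the residual on features of $Z_{K-1}$, and continue down to $Z_1$. Average the sum of the fits over the whole population. The error is the left side of (1) with $f=w$. The two outer factors are the familiar weight and outcome errors. Each inner factor measures the dependence between neighboring scores that both sets of features miss. The error vanishes if any one of the $K+1$ factors does.

**3.2. Application: Minimax Rate in the Hölder Case.**

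**Theorem 2 (Minimax Rate).** *For every $\varepsilon>0$ and all large $n$,*

$$c_\varepsilon\big(n^{-1/2}+n^{-R_1-\varepsilon}\big)\le\inf_{\hat\tau}\sup_{P\in\mathcal P_\eta}\{\mathrm E(\hat\tau-\tau)^2\}^{1/2}\le C\big(n^{-1/2}+n^{-R_1}\big).$$

*In particular, the ATE is root-$n$ estimable over $\mathcal P_\eta$ if and only if $R_1\ge1/2$.*

**Example 2 (Lipschitz Links).** Let $s=1$ and $d=9$. With one score, no estimator converges faster than $n^{-4/13}$ [19]. With four ordered scores, the rate is $n^{-1/2}$.

**3.3. A Sequential Balancing Estimator.** The estimator reweights fresh batches of treated units, each of which removes part of the imbalance left by the previous ones.

Call $N$ *admissible* if it is a power of $2^{d_1\cdots d_K}$. Each score space then splits into $N$ equal dyadic cubes, called *cells*. Let $\mathcal V_{k,N}$ be the functions of $z_k$ that are polynomials of degree at most $\max_j\lceil s_j\rceil$ on each cell. Let $\kappa_{k,N}$ be the kernel of the Lebesgue projection onto $\mathcal V_{k,N}$, divided by an upper bound for the marginal densities of the scores in $\mathcal P$.

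Put $\ell=\lceil\log n\rceil$. Split the sample into a pilot batch of size $\lfloor n/\ell^3\rfloor$, batches $I_1,\dots,I_{\bar b}$, and the remainder $I_0$. Write $n_b=|I_b|$. From the pilot, estimate $e_1$ by cell averages on an admissible partition with order $\sqrt n$ cells. Clip the estimate to $[\eta,1-\eta]$, using $1/2$ in empty cells, and let $\hat w$ be its reciprocal.

Let $\mathbf d_i$ be the point mass at unit $i$. Start with

$$\gamma_i=\frac{T_i\hat w(Z_{1i})}{n_0}\quad(i\in I_0),\qquad \mu_0=\sum_{i\in I_0}\Big(\frac1{n_0}-\gamma_i\Big)\mathbf d_i.$$

Step $b$ uses a kernel $\kappa_b=\kappa_{k_b,N_b}$ and sets

$$h_b(z)=\int\kappa_b(z,\cdot)\,d\mu_{b-1},\qquad \gamma_i=\frac{T_ih_b(Z_{k_bi})}{n_b}\quad(i\in I_b),\qquad \mu_b=\mu_{b-1}-\sum_{i\in I_b}\gamma_i\mathbf d_i.\tag{2}$$

The estimate of $\theta$ is $\hat\theta=\sum_i\gamma_iY_i$. Subtracting the analogous control estimate gives $\hat\tau$. We use two schedules.

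* *Single-scale.* For $Z_1,\dots,Z_K$ in turn, take $2\ell^2$ steps with an admissible $N^{(0)}\asymp n/\ell^6$ and batches of size $\lfloor n/\ell^3\rfloor$.
* *Multiscale.* Let $N^{(0)}<\dots<N^{(J)}\asymp n$ be consecutive admissible values, and let $q$ be a large constant. Halfway through each score's single-scale steps, insert $q$ steps at each of $N^{(1)},\dots,N^{(J)},N^{(J)},\dots,N^{(1)}$. At level $N^{(i)}$, use batches of size $\lfloor n/\{8Kq(J-i+1)^2\}\rfloor$.

Let $\hat\tau_k$ be the estimator applied to $Z_k,\dots,Z_K$ only, with $\eta$ replaced by the overlap bound for $Z_k$. Define

$$\psi_k=\frac{T\{Y-m_1(Z_K)\}}{e_k(Z_k)}-\frac{(1-T)\{Y-m_0(Z_K)\}}{1-e_k(Z_k)}+m_1(Z_K)-m_0(Z_K)-\tau.$$

**Proposition 1.** *The following hold uniformly over $\mathcal P_\eta$ if $k=1$, and over $\mathcal P$ if $k\ge2$.*

*(a) With the multiscale schedule, $\mathrm E(\hat\tau_k-\tau)^2\le C(n^{-1}+n^{-2R_k})$.*

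*(b) If $R_k>1/2$, then with the single-scale schedule, $n\,\mathrm E\big(\hat\tau_k-\tau-n^{-1}\sum_i\psi_{k,i}\big)^2\to0$.*

Appendix A proves Proposition 1, and hence the upper bound in Theorem 2. Appendix B proves the lower bound.

## 4. Smoothness Determines Where Overlap Is Needed.

**4.1. Information Bound: Local Minimax Variance.** The variance of $\psi_k$ is

$$V_k=\mathrm E\left[\frac{\sigma_1^2(Z_K)}{e_k(Z_k)}+\frac{\sigma_0^2(Z_K)}{1-e_k(Z_k)}+\{m_1(Z_K)-m_0(Z_K)-\tau\}^2\right].$$

Since $e_{k+1}=\mathrm E[e_k\mid Z_{k+1},\dots,Z_K]$, Jensen's inequality gives $V_1\ge\dots\ge V_K$. Each inequality is strict unless the two propensity scores agree almost surely. The smallest value, $V_K$, is Hahn's bound [9] for the optimal adjustment set $Z_K$. It is also the semiparametric efficiency bound, since $\psi_K$ is a limit of scores of submodels that vary only $m_0$, $m_1$ and $g_K$.

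To describe what can be attained, equip $\mathcal P$ with the distance $\|p-p'\|_{L^1}+\|e_1-e_1'\|_\infty+\sum_t\|m_t-m_t'\|_\infty$. Let $\mathcal P(P,r)$ be the ball of radius $r$ about $P$, and define

$$\underline{\mathcal L}(P)=\lim_{r\downarrow0}\,\liminf_{n\to\infty}\,\inf_{\hat\tau}\,\sup_{P'\in\mathcal P(P,r)}n\,\mathrm E_{P'}\{\hat\tau-\tau(P')\}^2.$$

Define $\overline{\mathcal L}(P)$ in the same way with $\limsup$.

**Theorem 3 (Exact Local Minimax Variance).** *Let $P\in\mathcal P$ and $1\le k\le K$.*

*(a) If $R_{k+1}<1/2$, then $\underline{\mathcal L}(P)\ge V_k(P)$, even if $e_1$ is known.*

*(b) If $R_{k+1}<1/2<R_k$, and $P$ satisfies Assumption 3 when $k=1$, then*

$$\underline{\mathcal L}(P)=\overline{\mathcal L}(P)=V_k(P).$$

Part (a) is proved in Appendix B. Part (b) follows from (a) and Proposition 1(b), because $V_k$ is continuous at $P$.

**Remark 1.** With common $s$ and $d$, the optimal variance is a step function of $s$. It equals $V_K$ for $s>d/4$, $V_{K-1}$ for $d/6<s<d/4$, $V_{K-2}$ for $d/8<s<d/6$, and so on. Below $d/(2K+2)$, the parametric rate is lost.

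**4.2. Application: Overlap in a Valid Score Is Not Enough.**

**Corollary 1.** *Suppose $R_2<1/2$, and let $P\in\mathcal P$ satisfy $\mathrm E[1/\{e_1(1-e_1)\}]=\infty$. Then $\underline{\mathcal L}(P)=\infty$.*

This is Theorem 3(a) with $k=1$. In this situation each of $Z_2,\dots,Z_K$ is a known deconfounding score with strict overlap, and the efficiency bound is finite. If $R_1\ge1/2$, strict overlap in $Z_1$ would restore the parametric rate. Inference can thus depend on overlap in variables that identification does not need.

## 5. Causal Graphs for Ordering Scores.

**5.1. Disjoint Adjustment Sets.** Assumption 1 asks for more than the validity of each score. When validity is derived from a graph, the extra structure comes with it.

**Proposition 2.** *Suppose the data follow a causal directed acyclic graph, possibly with unobserved vertices, in which $A_1,\dots,A_K$ are pairwise disjoint back-door adjustment sets. Then their union $W$ has disjoint subsets $S_1,\dots,S_K$, computable from the graph, such that the covariate blocks $Z_k=X_{S_k}$ satisfy Assumption 1.*

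*Proof.* Delete the edges out of $T$. With descendants of $T$ replaced by their potential values under treatment $t$, the variables are Markov with respect to the resulting graph [15]. Let $\Gamma$ be the moral graph of the ancestors of $\{T,Y(t)\}$ in that graph. By [12], separation in $\Gamma$ implies conditional independence, and every path from $T$ to $Y(t)$ in $\Gamma$ meets every $A_k$.

We now use the classical layering of a graph by distance. Let $D(v)$ be the least number of vertices of $W$ on a path from $T$ to $v$, including $v$. Then $D(Y(t))\ge K$. Put $S_k=\{v\in W:D(v)=k\}$. Along an edge, $D$ increases by at most one, and only on entering $W$. Hence every path from $\{D<k\}$ to $\{D\ge k\}$ meets $S_k$. So $S_k$ separates $T,S_1,\dots,S_{k-1}$ from $S_{k+1},\dots,S_K,Y(t)$. □

**Corollary 2.** *Suppose also that each $A_k$ consists of at most $d$ covariates in $[0,1]$. Suppose that $X_W$ has a positive $s$-Hölder density, and that $P(T=1\mid X_W)$ and $\mathrm E[Y(t)\mid X_W]$ are $s$-Hölder with values in $(0,1)$. Then $\tau$ can be estimated with root mean squared error $O(n^{-1/2}+n^{-(K+1)s/d})$.*

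*Proof.* If some $S_k$ is empty, there is no confounding. Otherwise Assumptions 2 and 3 hold for some $M$ and $\eta$, with all $s_j=s$. Here $a_j$ is the density of $(Z_j,Z_{j+1})$, $1/g_k$ is the density of $Z_k$ for $1<k<K$, and $g_1=g_K=1$.

Choose a score of least dimension, and assign each link to its endpoint nearer that score. Since $\sum_kd_k\le Kd$, this gives

$$R_1\ge s\Big(\sum_k\frac1{d_k}+\frac1{\min_kd_k}\Big)\ge\frac{(K+1)s}{d}.$$

Apply Theorem 2. □

**5.2. Exceptions to the Rate Gain.** Scores can also be valid because biases cancel, and then they need not help. Let $\mathcal U$ be the set of laws with observed covariates $X=(Z_0,\dots,Z_K)\in([0,1]^d)^{K+1}$ such that:

* treatment is unconfounded given $X$, and also given each one of $Z_1,\dots,Z_K$;
* the density of $X$ exceeds $1/M$, and the propensity score lies in $[\eta,1-\eta]$;
* the density, propensity score and outcome regressions have $\|\cdot\|_s<M$.

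**Theorem 4 (Validity Alone Is Not Enough).** *For every $K$, every $s<d/4$ and all large $n$,*

$$\inf_{\hat\tau}\sup_{P\in\mathcal U}\{\mathrm E(\hat\tau-\tau)^2\}^{1/2}\ge c\,n^{-4s/(4s+d)}.$$

This is the single-score lower bound of [19], with an exponent that does not depend on $K$. The proof is in Appendix B.

## 6. Implications for Semiparametric Estimators.

**6.1. Higher Order Estimators.** The closest earlier results are the lower bound of Robins et al. [19] and the estimators of Robins et al. [17] and Liu et al. [14]. They concern one adjustment set, for which the truncation bias is a product of two approximation errors at every order of the expansion. To our knowledge, Theorem 2 is the first result in which additional adjustment sets lower their threshold.

Our proofs borrow several tools. The repeated steps in (2) play the role of the series expansion of an inverse Gram matrix in [17, 14]. The pass through the scores is one sweep of backfitting [2], and the multiscale schedule follows the multigrid idea [1]. The lower bounds start from random bumps, as in [19], and moment matching, as in [13]. The new ingredient is a vector of hidden labels that carries confounding across several scores.

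Multiple robustness in the sense of Han and Wang [10] protects against misspecified working models for one adjustment set. Ghosh and Rothenhäusler [7] consider several adjustment sets of uncertain validity and change the target population. Here all scores are valid, and they are used to improve the rate for the original ATE.

**6.2. Covariate Reduction.** Variance comparisons favor adjusting for variables close to the outcome [11, 20, 4]. Clivio et al. [5] show that prognostic scores have the best overlap within a Gaussian family of deconfounding scores. By Theorem 3, this advice is optimal when $R_K>1/2$. When $R_K<1/2$, the promised variance is unattainable unless $e_{K-1}=e_K$.

That information bounds may be unattainable was shown by Ritov and Bickel [16], and Robins and Ritov [18] developed the consequences for models with a known propensity score and no smoothness. Theorem 3 identifies the bound that takes over at each level of smoothness in the present model.

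Finally, the weights in (2) use no outcomes. Once the scores have been chosen, the optimal rate and the optimal variance are each attained by weights fixed in the design phase.

## 7. Discussion and Future Work.

Two gaps remain within the model. In the slow regime, the bounds of Theorem 2 differ by a factor $n^{\varepsilon}$, so they determine only the exponent. Theorem 3 does not give the constant when some $R_k$ equals $1/2$.

We have also taken the scores and their order as given, and $K$ and the dimensions as fixed. Theorem 1 allows arbitrary features within each block, including features learned on separate data. It does not account for the cost of discovering the blocks, which is the natural next question.

## APPENDIX A: UPPER BOUND PROOFS

*Proof of Proposition 1.* Integrating out $z_1,\dots,z_{k-1}$ multiplies $g_k$ by a function bounded above and below. For $k\ge2$, $e_k$ is a ratio of two mixtures of the functions $a_{k-1}(z_{k-1},\cdot)$, so $\|e_k\|_{s_{k-1}}\le C$. The shortened chain therefore satisfies the same assumptions with other constants, and its exponent is $R_k$. We may take $k=1$, allowing $K=1$, and it suffices to treat $\hat\theta$.

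Binomial tail bounds and a union bound over cells give $\mathrm E\|\hat w-w\|_\infty^2\le Cn^{-c}$. We condition on the pilot until the last step.

*Step 1: one balancing step.* For a kernel $\kappa=\kappa_{k,N}$, let $Hf(z)=\langle\kappa(z_k,\cdot),f\rangle$, and let $\Pi$ be the $L^2(Q)$ projection onto $\mathcal V_{k,N}$. The operator $H$ is self-adjoint and vanishes on the orthogonal complement of $\mathcal V_{k,N}$. In a Lebesgue orthonormal basis of $\mathcal V_{k,N}$, its matrix is the rescaled $Q$-Gram matrix. The $Q$-density of $Z_k$ is bounded above and below, so

$$c\,\Pi\preceq H\preceq\Pi,\qquad \sup_z\|\kappa(z,\cdot)\|^2\le CN.\tag{3}$$

For every $i$, the operator $I-(I-H)^i$ acts separately on each cell, contracts $L^2(Q)$ there, and returns a polynomial. Equivalence of norms for polynomials gives

$$\|(I-H)^if\|_\infty\le C\|f\|_\infty.\tag{4}$$

*Step 2: the bias.* Let $H_b$ be the operator of step $b$. The steps for each score form a palindrome, so

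$$(I-H_1)\cdots(I-H_{\bar b})=G_1\cdots G_K,\qquad G_k=B_k^*B_k.$$

Here, with $H^{(i)}$ the operator for $Z_k$ at level $N^{(i)}$,

$$B_k=(I-H^{(J)})^q\cdots(I-H^{(1)})^q(I-H^{(0)})^{\ell^2},$$

and $J=0$ for the single-scale schedule. Each $B_k$ is a residual operator and a contraction. Write $\bar N=N^{(J)}$.

Let $f=f(Z_k)$ satisfy $\|f\|_s\le C$ with $s\le\max_js_j$, and let $v\in\mathcal V_{k,N^{(0)}}$ satisfy $\|v\|\le C$. Apply the factors of $B_k$ to $f-v$, and let $\epsilon_i$ be the norm after level $i$. The spaces are nested, so the input to level $i$ differs from $f$ by an element of $\mathcal V_{k,N^{(i)}}$. Taylor approximation and (3) give

$$\epsilon_0\le C(N^{(0)})^{-s/d_k}+C(1-c)^{\ell^2},\qquad \epsilon_i\le C(N^{(i)})^{-s/d_k}+(1-c)^q\epsilon_{i-1}.$$

For a large enough constant $q$, it follows that

$$\|B_k(f-v)\|\le C\bar N^{-s/d_k}.\tag{5}$$

Under $Q$, the density of $(Z_j,Z_{j+1})$ has the form $A(z)a_j(z,z')A'(z')$, with $A$ and $A'$ bounded above and below. For $f=f(Z_{j+1})$,

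$$E_jf(z)=\frac{\int a_j(z,z')A'(z')f(z')\,dz'}{\int a_j(z,z')A'(z')\,dz'},$$

so $\|E_jf\|_{s_j}\le C\|f\|$. By (5), $\|B_jE_jE_{j+1}\|\le C\bar N^{-s_j/d_j}$. Symmetrically, $\|B_{j+1}E_{j+1}E_j\|\le C\bar N^{-s_j/d_{j+1}}$. The $j$th inner factor of (1) is therefore at most $C\bar N^{-\rho_j}$. Apply (5) also to $w-\hat w$ and to $m_1$. With $r=G_1\cdots G_KY$, Theorem 1 yields

$$|\langle w-\hat w,r\rangle|\le C\bar N^{-R_1}.\tag{6}$$

*Step 3: the variance.* For the analysis, regard $\mathbf d_i$ as the point mass at $(Z_i,Y_i(1))$. Let

$$\Delta_b(f)=\sum_{i\in I_b}\gamma_if(Z_i,Y_i)-\mu_{b-1}(H_bf).$$

Given the earlier batches, this has mean zero and variance at most $\|h_bf\|^2/n_b$. Since $\mu_b(f)=\mu_{b-1}((I-H_b)f)-\Delta_b(f)$,

$$\mu_b(f)=\mu_0(f^{(0)})-\sum_{a=1}^b\Delta_a(f^{(a)}),\qquad f^{(a)}=(I-H_{a+1})\cdots(I-H_b)f.\tag{7}$$

The terms are uncorrelated, and $\|f^{(a)}\|\le\|f\|$. Also $\mathrm E\mu_0(f)=\langle w-\hat w,f\rangle$ and $\operatorname{var}\mu_0(f)\le C_0\|f\|^2/n_0$. Thus

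$$\operatorname{var}\mu_b(f)\le\Sigma_b\|f\|^2,\qquad \Sigma_b=\frac{C_0}{n_0}+\sum_{a=1}^b\frac{\sup_z\mathrm Eh_a(z)^2}{n_a}.$$

Put $w_b=(I-H_b)\cdots(I-H_1)(w-\hat w)$ and $\beta=2\max_b\|w_b\|_\infty$. By (7), $\mathrm Eh_b=w_{b-1}-w_b$. By (3), $\operatorname{var}h_b(z)\le CN_b\Sigma_{b-1}$. Hence $\Sigma_b\le(1+CN_b/n_b)\Sigma_{b-1}+\beta^2/n_b$, and

$$\Sigma_{\bar b}\le\exp\Big(C\sum_{b\ge1}\frac{N_b}{n_b}\Big)\Big(\Sigma_0+\beta^2\sum_{b\ge1}\frac1{n_b}\Big).\tag{8}$$

Both schedules change kernel $O(\log\log n)$ times, so (4) gives $\beta\le\ell^C\|\hat w-w\|_\infty$. Since $\sum_bn_b^{-1}\le\ell^C/n$, the term containing $\beta$ has expectation $o(1/n)$. The sum $\sum_bN_b/n_b$ is $O(1)$ for the multiscale schedule and $O(1/\ell)$ for the single-scale schedule.

*Step 4: conclusion.* Let $\mathbb P_0$ be the empirical law of $I_0$. By construction, $\hat\theta=\mathbb P_0Y(1)-\mu_{\bar b}(Y(1))$. So (7) gives

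$$\hat\theta-\theta=(\mathbb P_0-P)\{Y(1)-(1-T\hat w)r\}-\langle w-\hat w,r\rangle+\Delta,$$

where $\mathrm E\Delta^2\le C\,\mathrm E(\Sigma_{\bar b}-\Sigma_0)$. Since $n_0\ge n/2$ for large $n$, (6) and (8) prove (a).

For (b), (8) gives $\mathrm E\Delta^2=o(1/n)$, and (6) is $o(n^{-1/2})$. Every $H_b$ annihilates $Y-m_1$, so $\|r-(Y-m_1)\|\le\|B_Km_1\|\to0$. The function in braces therefore converges in mean square to $m_1+Tw(Y-m_1)$, uniformly over the model. Since $n_0/n\to1$, replacing $\mathbb P_0$ by the full empirical law costs $o(1/n)$ in mean square. □

## APPENDIX B: LOWER BOUND PROOFS

**B.1. Bumps and Clusters.**

**Lemma 1.** *For any $d$, $D$ and $\varepsilon>0$, there is a smooth $\phi$ with compact support in $(0,1)^d$ that is orthogonal to all polynomials of degree at most $D$ and satisfies $\int\phi^2=1$ and $\int\phi^4\le1+\varepsilon$.*

*Proof.* On the cube, the product of the first $D+1$ Rademacher functions of the first coordinate takes values $\pm1$. It is orthogonal to these polynomials, because each of their monomials in the binary digits involves at most $D$ digits. Extend it by zero, shrink its support slightly, mollify and normalize. These operations preserve the vanishing moments. □

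Fix an admissible $N$ and such a bump for each score space. Let $\phi_k$ be the function obtained by copying the bump, with its argument rescaled, into every cell of the $k$th space. Give each cell a bounded vector *label* $\xi$, and define

$$U_k(z_k)=\phi_k(z_k)\,\xi_{\text{cell of }z_k}.$$

Then $\|U_k\|_s\le CN^{s/d_k}$ and $\|U_j\cdot U_{j+1}\|_{s_j}\le CN^{\rho_j}$. We repeatedly use the following *cancellation rule*. If an integrand is linear in $U_k$, and its other factors are cellwise polynomials in $z_k$ of total degree at most $D$, then its integral is zero.

Join two sampled units if they share a cell in some score space. Call the connected components *clusters*.

**Lemma 2.** *Suppose that, given the labels, the units' score vectors are iid with density at most $C$. Then the expected number of clusters of size $r\ge2$ is at most $n(C'n/N)^{r-1}$.*

*Proof.* There are $\binom nr r^{r-2}\le n(e^2n)^{r-1}$ trees on $r$ units. Integrating out leaves one at a time shows that a given tree is present with probability at most $(C/N)^{r-1}$, after enlarging $C$. □

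**B.2. Proof of the Lower Bound in Theorem 2.** The term $n^{-1/2}$ follows from two constant values of $m_1$. For the other term, fix an integer $L\ge2$ and take $N\asymp n^{1+2/L}$. We construct two mixtures whose densities agree whenever all clusters have at most $L$ units.

*The laws.* The first $KL$ power sums of $KL$ distinct numbers have a nonsingular Jacobian. By the inverse function theorem, there are two $KL$-tuples in $(1/2,2)$ for which these power sums agree except at order $K$. List both tuples as $\alpha_1,\dots,\alpha_{2KL}$, and set $v_r=1$ on the first and $v_r=-1$ on the second. Then

$$\sum_rv_r\alpha_r^K\ne0,\qquad \sum_rv_r\alpha_r^\nu=0\quad(K<\nu\le KL).\tag{9}$$

Each cell receives a type $r\in\{1,\dots,2KL\}$ and a sign. Its label is that sign times the $r$th basis vector. Let $g_k=\alpha_r$ on cells of type $r$, and let $\bar g_k=\int g_k$. Put $\delta_j=c_0N^{-\rho_j}$. Give $(Z,T,Y)$ the density

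$$\frac14\prod_{k=1}^K\frac{g_k(z_k)}{\bar g_k}\prod_{j=0}^K(1+\delta_jx_j),\tag{10}$$

where

$$x_0=(1-t)\,\mathbf 1\cdot U_1,\qquad x_j=U_j\cdot U_{j+1}\quad(0<j<K),\qquad x_K=\pm\,t(2y-1)\,v\cdot U_K.$$

By cancellation, (10) integrates to one and $P(T=1)=1/2$. It has

$$e_1=\frac1{2+\delta_0\mathbf 1\cdot U_1},\qquad a_j=1+\delta_jx_j,\qquad m_0=\frac12,\qquad m_1=\frac{1\pm\delta_Kv\cdot U_K}2.$$

Its first marginal factor is $g_1(1+\delta_0\mathbf 1\cdot U_1/2)$. The law therefore belongs to $\mathcal P_\eta$ when $c_0$ is small.

In the integral defining $\tau$, only the term containing every link survives cancellation. If $\pi_{kr}$ is the fraction of cells of type $r$ in space $k$, then

$$\tau=\pm\frac{\delta_0\cdots\delta_K}4\sum_rv_r\prod_{k=1}^K\frac{\alpha_r\pi_{kr}}{\bar g_k}.\tag{11}$$

*The prior.* Start from iid uniform labels, and reweight their law by a factor proportional to $\prod_k\bar g_k^{\,n}$. Use this prior for both choices of $\pm$. The reweighting changes probabilities by a factor of at most $4^{Kn}$. Since $N/n\to\infty$, Hoeffding's inequality still gives $\pi_{kr}\to1/(2KL)$ in probability. The sum in (11) then tends to $\sum_rv_r\alpha_r^K/(\sum_r\alpha_r)^K\ne0$. With probability tending to one, the two mixtures place $\tau$ on opposite sides of zero, at distance at least $cN^{-R_1}$.

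*The likelihood.* The reweighting cancels the denominators in (10). Up to a common constant, the two mixture densities of the sample are

$$\mathrm E_{\rm iid}\prod_{i=1}^n\prod_kg_k(Z_{ki})\prod_j(1+\delta_jx_{ij}).$$

Expand the last product. A term is specified by its *active* pairs $(i,j)$, those for which $\delta_jx_{ij}$ is chosen. For each active pair with $0<j<K$, join the cells that unit $i$ visits in spaces $j$ and $j+1$. The expectation of the term factors over the components of this graph on cells.

Fix a component. Let $\nu$ be the total number of visits by sampled units to its cells, and let $l_j$ be its number of active pairs with index $j$. The integrand vanishes unless all its cells have the same type. Averaging over signs gives zero unless each cell meets an even number of active pairs. In the remaining case, the component contributes

$$\sum_r(\pm v_r)^{l_K}\alpha_r^\nu\tag{12}$$

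times a factor that does not depend on $\pm$.

If $l_K$ is even, neither does (12). Suppose $l_K$ is odd. Summing the parity condition over the component's cells in space $j$ shows that $l_{j-1}+l_j$ is even. So every $l_j$ is odd, the component meets every space, and $\nu\ge K$.

If $\nu=K$, the component has one cell in each space, each visited once. The active middle links force all these visits to come from the same unit $i$. The term then contains $x_{i0}x_{iK}$, which is zero because $T_i(1-T_i)=0$.

Otherwise $\nu>K$. All units visiting the component belong to one cluster. If that cluster has at most $L$ units, then $\nu\le KL$, and (12) vanishes by (9).

The mixture densities thus agree unless some cluster has more than $L$ units. By Lemma 2, that event has probability $O(n(n/N)^L)=o(1)$. The method of two fuzzy hypotheses [21, Section 2.7.4] gives root mean squared error at least $cN^{-R_1}\asymp n^{-R_1(1+2/L)}$. Choose $L>2R_1/\varepsilon$. □

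**B.3. Proof of Theorem 3(a).** For continuous functions $f_0,f_1$ of $z_k$ and $f$ of $z_K$, define

$$\mathcal N=\mathrm E[\sigma_1^2f_1-\sigma_0^2f_0]+\operatorname{cov}(m_1-m_0,f),$$

$$\mathcal I=\mathrm E[T\sigma_1^2f_1^2+(1-T)\sigma_0^2f_0^2]+\operatorname{var}f.$$

It suffices to prove

$$\underline{\mathcal L}(P)\ge2\mathcal N-\mathcal I.\tag{13}$$

Indeed, take $f_1=1/\max(e_k,\epsilon)$, $f_0=-1/\max(1-e_k,\epsilon)$ and $f=m_1-m_0$. Since $\mathrm E[T\mid Z_k,Z_K]=e_k$, we have $\mathcal I\le\mathcal N$, and $\mathcal N\uparrow V_k$ as $\epsilon\downarrow0$.

*Step 1: reduction to polynomials.* By uniform approximation, we may take $f_0,f_1,f$ to be polynomials. Call a law *simple* if its $a_j$ and $m_t$ are polynomials and its $g_j$ are dyadic step functions with values in $(1/M,M)$.

Any $P$ is a limit of simple laws in $\mathcal P$ with the same $e_1$. To see this, dilate $a_j$ and $m_t$ slightly about the center of the cube and mollify, which does not increase their Hölder norms. Then approximate them, with their derivatives, by polynomials. The strict inequalities in Assumption 2 are preserved. Approximate each $g_j$ in $L^1$.

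The quantities $\mathcal N$ and $\mathcal I$ are continuous in the law, and every ball about $P$ contains balls about nearby simple laws. So it is enough to prove (13) for simple $P$. We may also assume $\mathrm Ef=0$.

*Step 2: the laws.* Fix $A,\varepsilon>0$, and take $N\asymp n\log n$. Choose bumps from Lemma 1, with $D$ larger than the degree of every polynomial below. In spaces $j>k$, let the labels be iid uniform on the sphere of radius 2 in $\mathbb R^4$, so that $\mathrm E\xi\xi^\top=I$. In space $k$, use instead the deterministic field $U_k=(f_0,f_1,0,0)$.

For $|u|\le A$, put $x=u/(2A)$ and

$$v_0(u)=\big(x,0,\sqrt{1-x^2},0\big),\qquad v_1(u)=\big(0,x,0,\sqrt{1-x^2}\big).$$

There is an orthogonal matrix $O_u$ with $v_t(u)=O_uv_t(0)$ for both $t$.

Let $\delta_j=\omega N^{-\rho_j}$ for $j>k$. Let $\delta_k=\omega N^{-s_k/d_{k+1}}$ if $k<K$, and $\delta_k=\omega$ if $k=K$. Choose $\omega$ so that

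$$\delta_k\cdots\delta_K=2A/\sqrt n.$$

Then $\omega^{K-k+1}=2AN^{R_{k+1}}/\sqrt n\to0$. Keep $e_1$ fixed, and define

$$p^{u,\xi}=p\Big(1+\frac{uf}{\sqrt n}\Big)\Lambda,\qquad \Lambda=\prod_{j=k}^{K-1}(1+\delta_jU_j\cdot U_{j+1}),$$

$$m_t^{u,\xi}=m_t+\delta_K\sigma_t^2\,U_K\cdot v_t(u).$$

In any nonconstant term of $\Lambda$, the last field appears linearly, so $p^{u,\xi}$ integrates to one. The perturbations of $a_j$ and $m_t$ have Hölder norm $O(\omega)$. For large $n$, all these laws lie in any given ball $\mathcal P(P,r)$.

*Step 3: the treatment effect.* Expand $\tau^{u,\xi}=\int(m_1^{u,\xi}-m_0^{u,\xi})p^{u,\xi}$. By cancellation, the terms without $\delta_K$ sum to $\tau+un^{-1/2}\operatorname{cov}(m_1-m_0,f)$. A term that contains $\delta_K$ and omits some link also vanishes: if $j$ is the last omitted link, then $U_{j+1}$ appears linearly. The remaining term is

$$\frac{2A}{\sqrt n}\int p\Big(1+\frac{uf}{\sqrt n}\Big)U_k^\top\Big(\prod_{j=k+1}^KU_jU_j^\top\Big)\{\sigma_1^2v_1(u)-\sigma_0^2v_0(u)\}\,dz.$$

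The matrix product has prior mean $\Phi I$, where $\Phi=\prod_{j>k}\phi_j^2$. By periodicity, $\Phi$ converges weakly to 1. Values of the integrand at two points are independent unless the points share a cell, so the integral has variance $O(1/N)$. Consequently,

$$\sup_{|u|\le A}\mathrm E_\xi\{\sqrt n(\tau^{u,\xi}-\tau)-u\mathcal N\}^2\to0.\tag{14}$$

*Step 4: Fisher information.* Average the law of the sample over the labels, and let $\mathcal I_n(u)$ be its Fisher information for $u$. This is the information in the scores and treatments, plus the expected conditional information in the outcomes.

The density of the scores and treatments depends on $u$ only through $\prod_i(1+uf(Z_{Ki})/\sqrt n)$. Given the labels, its logarithmic derivative is a sum of iid centered terms. Since $p^{u,\xi}/p\to1$ uniformly, its information tends to $\operatorname{var}f$.

Given the scores and treatments, distinct clusters involve disjoint labels, and their outcomes are independent. Relative to their law under $P$, the outcomes of a cluster $\mathcal C$ have density

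$$\frac{\mathrm E_\xi\prod_{i\in\mathcal C}\Lambda(Z_i)\big[1+\delta_K\{Y_i-m_{T_i}(Z_{Ki})\}\,U_K(Z_{Ki})\cdot v_{T_i}(u)\big]}{\mathrm E_\xi\prod_{i\in\mathcal C}\Lambda(Z_i)}.\tag{15}$$

For a singleton, (15) equals $1+un^{-1/2}f_T(Z_k)\Phi(Z)\{Y-m_T(Z_K)\}$. The total expected information from singletons is therefore at most

$$\mathrm E[\sigma_T^2f_T^2\Phi^2]+o(1)\le(1+\varepsilon)^K\,\mathrm E[\sigma_T^2f_T^2]+o(1),$$

by periodicity and the fourth moment bound in Lemma 1.

For a larger cluster, expand the numerator of (15). A term without $\delta_K$ does not depend on $u$. Neither does a term that omits some $\delta_j$ with $k\le j<K$. In such a term, rotating all labels in spaces $j+1,\dots,K$ by $O_u$ replaces $v_t(u)$ by $v_t(0)$ and changes nothing else. Every term that depends on $u$ thus contains the factor $\delta_k\cdots\delta_K$.

There are at most $2^{(K+1)|\mathcal C|}$ terms, and the numerator is at least $2^{-(K+1)|\mathcal C|}$ for large $n$. So the logarithmic derivative of (15) is at most $C^{|\mathcal C|}/\sqrt n$ in absolute value. By Lemma 2, the total expected information from larger clusters is at most

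$$\sum_{r\ge2}C^{2r}(C'n/N)^{r-1}\to0.$$

Hence $\mathcal I_n(u)\le(1+\varepsilon)^K\mathcal I+o(1)$, uniformly in $u$.

*Step 5: conclusion.* Give $u$ the density $A^{-1}\cos^2(\pi u/2A)$ on $[-A,A]$, which has information $\pi^2/A^2$. The van Trees inequality [8] gives, for every estimator,

$$\mathrm E\{\sqrt n(\hat\tau-\tau)-u\mathcal N\}^2\ge\frac{\mathcal N^2}{\mathrm E\,\mathcal I_n(u)+\pi^2/A^2}.$$

By (14), the triangle inequality and $a^2/b\ge2a-b$,

$$\underline{\mathcal L}(P)\ge2\mathcal N-(1+\varepsilon)^K\mathcal I-\pi^2/A^2.$$

Let $A\to\infty$ and $\varepsilon\to0$ to obtain (13). The function $e_1$ was never changed. □

**B.4. Proof of Theorem 4.** Use independent uniform signs as labels in the spaces $0,\dots,K$. Take $N\asymp n^{2d/(4s+d)}$, so that $N/n\to\infty$, and put $\delta=c_0N^{-s/d}$.

Let $P(T=1)=1/2$. Let $X$ be uniform among the treated and have density $1+\delta\sum_{k=0}^KU_k$ among the controls. Given $X$, let $T$, $Y(0)$ and $Y(1)$ be independent, with

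$$\mathrm E[Y(0)\mid X]=\frac12,\qquad \mathrm E[Y(1)\mid X]=\frac12\pm\delta\Big\{\sum_{k=1}^KU_k-(K-1)U_0\Big\}.$$

For $k\ge1$, the mean of $Y(1)$ given $Z_k$ is $1/2\pm\delta U_k$ among the treated. Since $\int U_j=0$ and $\int U_j^2=1$, among the controls it is

$$\frac12\pm\delta\,\frac{U_k(1+\delta U_k)+(K-1)\delta-(K-1)\delta}{1+\delta U_k}=\frac12\pm\delta U_k.$$

So each $Z_k$ is a deconfounding score, and the laws belong to $\mathcal U$ for small $c_0$. Direct integration gives $\tau=\pm\delta^2/2$.

The two mixtures give the same law to the covariates and treatments. Given these, outcomes are independent across clusters. Expand the conditional density of a cluster as in (15). A term depends on $\pm$ only if it has an odd number of outcome factors. Flipping all labels shows that such a term vanishes unless it also has a factor from the control density.

The two conditional densities therefore agree for singletons and differ by at most $C^{|\mathcal C|}\delta^2$ for other clusters. Both are at least $c^{|\mathcal C|}$. Bounding each conditional KL divergence by the $\chi^2$ divergence and applying Lemma 2, the KL divergence between the mixtures is at most

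$$C\,n^2\delta^4/N\le Cc_0^4.$$

For small $c_0$, Le Cam's method [21] gives root mean squared error at least $c\delta^2\asymp n^{-4s/(4s+d)}$. □
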